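\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A One-Third Law for Base Station Deployment Games in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies operators that each place many base stations in a planar region. Users are uniformly distributed and join the closest station, and each operator maximizes the power received by its own stations. We ask when the socially optimal network, the honeycomb, can be sustained under competition. In a convex region, with many stations and antennas that are high compared with the cell size, an asymptotically optimal asymptotic equilibrium exists if and only if no operator's limiting share of the stations exceeds one third. The condition is sufficient for all heights, and on flat tori it gives exact Nash equilibria for large networks whose shares stay below one third. The key step is that a periodic honeycomb in which adjacent cells have different owners is an exact equilibrium for every non-increasing channel gain. For low antennas and path-loss exponent $\alpha>2$ there is a second sharp threshold: a honeycomb cut into exclusive parallel strips is an asymptotic equilibrium if and only if $\alpha\ge3$.
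\end{abstract}

\section{Introduction}

A planner who owns every base station (BS) of a homogeneous area should arrange them in a honeycomb. Real networks are built by a few competing operators, each of which controls many sites and can plan them jointly. It is then natural to ask whether the planner's layout survives competition, and how the answer depends on the sizes of the competitors.

Location games go back to Hotelling~\cite{Hotelling}. Altman et al.~\cite{Altman} adapted them to uplink competition between BSs. M\'eriaux, Lasaulce and Kieffer~\cite{MLK} obtained a tractable model by attaching each user to the closest BS, and analyzed it on a segment with one BS per player. They left open the two-dimensional case and the \emph{deployment game}, in which a player locates a set of BSs, and they asked how that game relates to the multi-source Weber problem. The closest results concern the payoff without path loss, where a player maximizes the size of its cells. On a segment, Ben-Porat and Tennenholtz~\cite{BT} showed that existence of a pure equilibrium among three or more multi-facility players is governed by whether one of them holds more than half of the facilities. In the infinite plane, with one facility per firm, Okabe and Aoyagi~\cite{OA} showed that the hexagonal arrangement is an equilibrium (see~\cite{Knoblauch} for the square one). For two large equal players in a square, the second mover can take more than half of the area~\cite{CHLM,FM}. Anantharam and Baccelli~\cite{AB} treat players who choose Poisson intensities instead of locations. On the planner's side, optimality of the honeycomb is due to Fejes T\'oth~\cite{FT} (see also~\cite{BS}), and its stability to Gruber~\cite{Gruber}.

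This paper treats the deployment game of~\cite{MLK} in two dimensions, with uniform users. An operator may move all its stations at once, to any unoccupied points. The \emph{contributions} are the following.

\begin{itemize}
\item A periodic honeycomb in which adjacent cells have different owners is an exact Nash equilibrium for every non-increasing channel gain (Sec.~\ref{sec:exist}). This includes three operators in the reuse-3 pattern. On a large torus no other division among two or more operators has this property (Sec.~\ref{sec:adjacent}).

\item The main result is a \emph{one-third law} (Sec.~\ref{sec:law}). In a convex region, with many stations and antennas high compared with the cell size, an asymptotic equilibrium can be asymptotically optimal if and only if every limiting share is at most $1/3$. Sufficiency holds for all heights.

\item On every flat torus, for all heights and all large numbers $K$ of stations, there are exact and asymptotically optimal equilibria when no operator has more than $K/3-O(\sqrt K)$ stations, and also for three equal operators (Sec.~\ref{sec:tori}).

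\item The restriction on the height cannot be dropped. For low antennas and path-loss exponent $\alpha>2$, a honeycomb cut into exclusive strips is an asymptotic equilibrium if and only if $\alpha\ge3$, whatever the shares (Sec.~\ref{sec:territories}).
\end{itemize}

Section~\ref{sec:model} defines the game. Section~\ref{sec:nash} determines which ownership patterns make the honeycomb an equilibrium. Section~\ref{sec:compare} compares equilibria with the social optimum, Section~\ref{sec:territories} deals with low antennas, and Section~\ref{sec:concl} lists what remains open. The lemmas are proved in the appendix.

\section{Model}\label{sec:model}

The service area $\Omega$ is either a \emph{convex region}, meaning a bounded convex open subset of $\R^2$, or a flat torus $\R^2/\Gamma$. Configurations on a torus are identified with their periodic lifts. Users have density $1$. We write $|E|$ for area, $\#Z$ for cardinality, $d(z,Z)$ for the distance to a set and $B(y,r)$ for a disc.

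\subsection{Operator utility}

The channel gain at horizontal distance $r$ from an antenna of height $\eps>0$ is
\begin{equation}\label{eq:gain}
f(r)=(r^2+\eps^2)^{-\alpha/2}.
\end{equation}
Physical exponents satisfy $\alpha\ge2$. We allow all $\alpha\ge0$, so that Hotelling's payoff is the case $\alpha=0$. For a discrete set $A$ and a point $y$, put
\[
V_A(y)=\{z:\ |z-y|\le|z-a|\ \text{for all }a\in A\}.
\]
If $X$ is the set of all stations, a station $x\in X$ receives the power
\[
I(x)=\int_{V_X(x)\cap\Omega}f(|z-x|)\dd z .
\]
This is the utility adopted in~\cite{MLK}, where the low-SINR throughput of a BS is shown to be $I/(\sigma^2+I)$, with $\sigma^2$ the noise power.

\subsection{Definition of the game}

\begin{definition}
The deployment game has $M\ge2$ operators with budgets $n_1,\dots,n_M\ge1$, and $K=\sum_i n_i$. Operator $i$ chooses a set $X_i\subset\Omega$ of $n_i$ points, disjoint from the other sets. With $X=\bigcup_iX_i$, its utility is $U_i=\sum_{x\in X_i}I(x)$. A profile is a Nash equilibrium (NE) if no operator can increase its utility by changing its set.
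\end{definition}

Let $\Lambda$ be the triangular lattice with minimal distance $1$. Two of its points are \emph{adjacent} if they are at distance $1$, and a subset is \emph{independent} if it has no two adjacent points. The cell $H=V_\Lambda(0)$ is a regular hexagon with inradius $1/2$ and circumradius $1/\sqrt3$. Set
\[
h=|H|=\frac{\sqrt3}{2},\qquad J=\int_Hf(|z|)\dd z .
\]

\subsection{Large networks}

Unless stated otherwise, asymptotic statements concern a sequence of games in which the shape of $\Omega$, $M$ and $\alpha$ are fixed, $K\to\infty$ along any sequence, and $n_i/K\to s_i>0$. A change of length unit multiplies all utilities by one constant. We choose the unit so that $|\Omega|=hK+O(\sqrt K)$, and $\eps=\eps_K$ is then the height divided by the typical distance between stations.

Antennas are \emph{high} if $\eps\to\infty$ and \emph{low} if $\eps\to0$. The first case occurs when a network is densified at fixed physical height. The second is the simplifying assumption of~\cite{MLK}.

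\begin{definition}
A sequence of profiles is an \emph{asymptotic equilibrium} if no operator can gain more than $o(Kf(1))$ by changing its set. It is \emph{efficient} if $D(X)/D^*\to1$, where
\[
D(X)=\int_\Omega d(z,X)^2\dd z,\qquad D^*=\inf_{\#Z=K}D(Z).
\]
\end{definition}

The scale $Kf(1)$ is that of the quantities at stake. For high antennas it is the order of the utilities in a honeycomb. For low antennas and $\alpha>2$, such a utility is the large constant $n_i\int_{\R^2}f(|z|)\dd z$ minus a term of order $Kf(1)$, and only that term depends on the locations. The cost $D$ is the quadratic multi-source Weber cost. For high antennas and $\alpha>0$, the attenuation $f(0)-f(r)$ within a cell is asymptotically proportional to $r^2$, so $D$ also measures the power lost to attenuation.

\section{Nash equilibrium analysis}\label{sec:nash}

In this section $\Gamma$ is a sublattice of $\Lambda$ of index $K$, the area is $\Omega=\R^2/\Gamma$, and the stations occupy $\Lambda/\Gamma$. Such a honeycomb is \emph{interlaced} if adjacent points of $\Lambda$ always have different owners.

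We use the theorem of Fejes T\'oth on sums of moments~\cite{FT,GruberShort}. Let $f$ be non-increasing, and let $\mathcal J(a)$ be the integral of $f(|z|)$ over a regular hexagon of area $a$ centered at $0$. For every convex polygon $Q$ with at most six sides and every set $Z$ of $N$ points of the plane,
\begin{equation}\label{eq:FT}
\int_Qf(d(z,Z))\dd z\le N\,\mathcal J(|Q|/N).
\end{equation}
Applying this to large squares shows that it also holds when $Q$ is a flat torus.

\subsection{Existence}\label{sec:exist}

When an operator withdraws from an interlaced honeycomb, it leaves an independent set of vacancies. The next lemma says that these vacancies are the best sites in the whole plane, even for a station that meets no competition from its own operator.

\begin{lemma}\label{lem:entry}
Let $S\subset\Lambda$ be independent and $A=\Lambda\setminus S$. For every non-increasing $f:[0,\infty)\to[0,\infty)$ and every $y\notin A$,
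\[
\int_{V_A(y)}f(|z-y|)\dd z\le J-\frac{hf(1)}{100}\min\{1,d(y,S)^2\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:entry}. The inequality is nearly tight far from the vacancies: halfway between two vacancies at distance $\sqrt3$, the cell has area $\frac{71}{72}h$.

\begin{theorem}\label{th:honeycomb}
For every non-increasing gain $f:[0,\infty)\to[0,\infty)$, an interlaced honeycomb is an NE and maximizes $\sum_iU_i$. The NE is strict if $f(1)>0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:entry} with $S$ the lift of $X_i$. After any deviation of operator $i$, the cell of each of its stations $y$ is contained in $V_A(y)$. Hence $U_i\le n_iJ$, which is its utility in the honeycomb. If $f(1)>0$, equality forces every station to lie in $S$. The bound $\sum_iU_i\le KJ$ is~\eqref{eq:FT}.
\end{proof}

The bound holds station by station. The profile therefore remains an NE if each $I$ is replaced by an increasing function of $I$, such as $I/(\sigma^2+I)$.

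\subsection{Adjacent stations with a common owner}\label{sec:adjacent}

\begin{lemma}\label{lem:move}
Divide $\Lambda$ arbitrarily among operators. Suppose that exactly $r$ of the six neighbors of a station belong to rivals of its owner, with $1\le r\le5$. Then some displacement of this station, of length less than $1$, strictly increases the total area served by its owner.
\end{lemma}

The proof is in Appendix~\ref{app:move}.

\begin{theorem}\label{th:only}
Suppose that all nonzero vectors of $\Gamma$ are longer than $12$. A honeycomb that is not interlaced is not an NE for $f\equiv1$, nor for the gain~\eqref{eq:gain} when $\eps$ is large enough.
\end{theorem}

\begin{proof}
The stations of some operator have a connected component, for adjacency, with at least two points. Since $M\ge2$, this component is not all of $\Lambda$, so it contains a station with $1\le r\le5$. Apply Lemma~\ref{lem:move}. The periodic copies of the move are too far apart to interact. The gain persists for large $\eps$ because $f/f(1)\to1$ uniformly on bounded intervals.
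\end{proof}

\section{Comparing equilibria with the social optimum}\label{sec:compare}

\subsection{Social optimum}

For a convex region, choose the unit so that $|\Omega|=hK+c\sqrt K$, with a constant $c$ so large that $\Omega$ contains at least $K$ cells of $\Lambda$. Place stations at the $K$ centers of such cells that are farthest from $\partial\Omega$. We call this the \emph{honeycomb layout}. Only $O(\sqrt K)$ lattice points of $\Omega$ are unoccupied. By convexity they lie within bounded distance of $\partial\Omega$, and every user is within bounded distance of a station. Every station serves at least its hexagon, so
\begin{equation}\label{eq:layout}
I(x)\ge J\quad(x\in X),\qquad D(X)\le GK+O(\sqrt K),\quad\text{where } G=\int_H|z|^2\dd z .
\end{equation}

Conversely, efficient networks are locally hexagonal. Call a station $x$ \emph{$\eta$-regular} if $B(x,6)$ does not meet $\partial\Omega$ and, in this disc, $X$ coincides with a congruent copy of $\Lambda$ whose points have each been moved by at most $\eta$. For small $\eta$ such a station has six Voronoi neighbors.

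\begin{lemma}\label{lem:crystal}
For a convex region or a flat torus, $D^*=GK+o(K)$. In an efficient sequence, for each fixed $\eta>0$, all but $o(K)$ stations are $\eta$-regular.
\end{lemma}

This is a form of Gruber's stability theorem~\cite{Gruber}; see also~\cite{BPT,BC}. Appendix~\ref{app:crystal} gives the short proof for the quadratic cost.

\subsection{The one-third law}\label{sec:law}

From now on $f$ is given by~\eqref{eq:gain}. The derivative $\mathcal J'(a)$ is the mean of $f$ on the boundary of the hexagon of area $a$, so $\mathcal J$ is concave. The marginal value of a station to a planner is
\begin{equation}\label{eq:mu}
\mu=J-h\mathcal J'(h),\qquad 0\le J-\mu\le hf(1/2)\le2^\alpha hf(1).
\end{equation}
The next lemma bounds the value of a deviation when the pattern has a boundary and defects.

\begin{lemma}\label{lem:regret}
Divide the honeycomb layout of a convex region among the operators, and let $S\subset X_i$ be independent. Put $F=(X_i\setminus S)\cup(\Lambda\setminus X)$. Let $\nu$ be the number of cells of $\Lambda$ containing a point of $\Omega$ within distance $5$ of $F$, and let
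\[
m=\sup_{y\notin\Lambda\setminus S}\ \int_{V_{\Lambda\setminus S}(y)}f(|z-y|)\dd z .
\]
After any deviation of operator $i$,
\[
U_i\le n_i\max\{m,\mu\}+\nu(J-\mu).
\]
\end{lemma}

The proof is in Appendix~\ref{app:regret}.

\begin{theorem}[One-third law]\label{th:main}
Let $\Omega$ be a convex region and $\alpha\ge0$.
\begin{itemize}
\item[(i)] If $\max_is_i\le1/3$, there is an efficient asymptotic equilibrium, for every sequence of heights.
\item[(ii)] If $\max_is_i>1/3$ and antennas are high, there is no efficient asymptotic equilibrium. This part also holds on every flat torus.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use the honeycomb layout, which is efficient by~\eqref{eq:layout} and Lemma~\ref{lem:crystal}. Let $\operatorname{col}:\Lambda\to\{0,1,2\}$ be the standard proper coloring, and let $\tau(x)$ be the fraction of the area of $\Omega$ to the left of $x$. Partition $[0,1)$ into half-open intervals of lengths $s_1,\dots,s_M$. Give $x$ to operator $i$ if $(\operatorname{col}(x)+\tau(x))/3$ lies in the $i$th interval. Operator $i$ receives $s_iK+o(K)$ stations.

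At most $M$ vertical lines cut $\Omega$ into slabs in which the owner depends only on the color. In each slab the three owners are distinct, because no interval is longer than $1/3$. Change the owners of $o(K)$ stations to meet the budgets exactly.

Let $S$ consist of the stations of $X_i$ adjacent to no other station of $X_i$. Then $\#(X_i\setminus S)=o(K)$, so $\nu=o(K)$ in Lemma~\ref{lem:regret}. Lemma~\ref{lem:entry} gives $m\le J$. By~\eqref{eq:mu}, a deviation yields at most $n_iJ+o(Kf(1))$, whereas the operator already receives at least $n_iJ$.

(ii) Take an efficient asymptotic equilibrium and any operator $i$. We show that $s_i\le1/3$. Fix a small $\eta$ and say ``regular'' for $\eta$-regular. The \emph{type} of a regular station of $X_i$ is its number of rival neighbors. Consider three operations of operator $i$.
\begin{itemize}
\item Move a station of type $1,\dots,5$ as in Lemma~\ref{lem:move}. There are finitely many local ownership patterns, and areas depend continuously on distinct locations. For small $\eta$, the area gained is therefore at least an absolute constant $\gamma>0$.
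\item Delete a station of type $0$. Its users pass to its neighbors, so no area is lost.
\item Insert a station very close to a regular rival station. This takes about half of that station's cell, so it gains area at least $h/3$.
\end{itemize}
Each operation affects only users within distance $3$ of the regular station concerned, and depends only on stations within distance $6$. Operations at stations more than $12$ apart thus have additive effects. A disc of radius $12$ contains boundedly many regular stations. The affected users stay within bounded distance of their servers. Since antennas are high, $O(K)$ such operations change $U_i$ by $f(1)$ times the change of area, up to $o(Kf(1))$.

Suppose that, along a subsequence, at least $\delta K$ stations have type $1,\dots,5$, with $\delta>0$. Select greedily a fixed fraction of them, pairwise more than $12$ apart, and move them. The gain is of order $Kf(1)$, a contradiction.

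Suppose next that at least $\delta K$ stations have type $0$. By Lemma~\ref{lem:crystal} the rivals have $(1-s_i)K-o(K)$ regular stations, and $s_i<1$. We can select a number of order $K$ of stations of type $0$ and equally many regular rival stations, all pairwise more than $12$ apart. Deleting the former and inserting next to the latter again gains order $Kf(1)$, a contradiction.

Hence $n_i-o(K)$ stations have type $6$. Count the pairs formed by such a station and one of its neighbors. Irregular neighbors occur in only $o(K)$ pairs. A regular rival station occurs in at most three pairs, because consecutive ones among its six neighbors are neighbors of each other. Therefore
\[
6n_i\le3(K-n_i)+o(K),
\]
which gives $s_i\le1/3$.
\end{proof}

In particular, with high antennas, two operators never sustain an efficient network, and three operators do so exactly when their shares are equal.

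\subsection{Exact equilibria and price of stability}\label{sec:tori}

A general torus does not carry a honeycomb with $K$ cells, but it carries lattices of nearly the same shape. The gap in Lemma~\ref{lem:entry} allows us to use them.

\begin{lemma}\label{lem:perturb}
Fix $\alpha\ge0$. If $T\in\mathrm{SL}_2(\R)$ is close enough to the identity, then for all $\eps>0$, all independent $S\subset\Lambda$ and all $y\notin TA$, where $A=\Lambda\setminus S$,
\[
\int_{V_{TA}(y)}f(|z-y|)\dd z\le\int_{V_{T\Lambda}(0)}f(|z|)\dd z .
\]
\end{lemma}

The proof is in Appendix~\ref{app:perturb}.

\begin{theorem}\label{th:tori}
Fix the shape of a flat torus and $\alpha\ge0$. There are constants $K_0$ and $c_0$ such that, for $K\ge K_0$ and every $\eps>0$, the game has an exact NE in each of the following cases:
\begin{itemize}
\item[(a)] $M$ is arbitrary and $\max_in_i\le K/3-c_0\sqrt K$;
\item[(b)] $M=3$ and $n_1=n_2=n_3$.
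\end{itemize}
These equilibria can be chosen so that $D(X)/D^*\to1$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Normalize $|\Omega|=hK$. We use the equidistribution of Hecke points~\cite{COU}: for a fixed planar lattice, the similarity classes of its superlattices with cyclic quotient of order $K$ equidistribute in the modular surface as $K\to\infty$. In particular they meet every neighborhood of the hexagonal class for all large $K$. After a rotation, we thus have $\Gamma\subset L=T\Lambda$ with index $K$, where $T\to\mathrm{Id}$.

Put the stations on $L/\Gamma$. Then $D(X)\le\|T\|^2GK$, which gives efficiency. Carry adjacency over from $\Lambda$ to $L$. By Lemma~\ref{lem:perturb} and the proof of Theorem~\ref{th:honeycomb}, it remains to give different owners to adjacent points.

(a) Choose $\xi_0$ with $\xi_0\cdot e\equiv\pm\frac13\pmod1$ for the six vectors $e$ adjacent to $0$ in $L$. The dual lattice $\Gamma^*$ has fixed shape and scale $K^{-1/2}$. It therefore contains some $\xi\ne\xi_0$ with $|\xi-\xi_0|=O(K^{-1/2})$. The map $\chi(x)=\xi\cdot x\bmod1$ is a homomorphism $L/\Gamma\to\R/\Z$. Its values at adjacent points are at distance $\frac13+O(K^{-1/2})$.

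Let $q$ be the order of the image of $\chi$. For some $e$, the element $3\chi(e)=3(\xi-\xi_0)\cdot e$ is nonzero and $O(K^{-1/2})$, so $1/q=O(K^{-1/2})$. List the stations by increasing $\chi\in[0,1)$ and cut the list into blocks of sizes $n_1,\dots,n_M$. Each value is taken $K/q$ times, so values in the $i$th block differ by at most $n_i/K+1/q$. If $c_0$ is large, no block contains adjacent points.

(b) Let $\Lambda'\subset\Lambda$ be the color class of $0$. It has index $3$ and is similar to $\Lambda$. Using Hecke points of order $K/3$, we can arrange $\Gamma\subset T\Lambda'$. Give each operator one coset of $T\Lambda'$ in $T\Lambda$.
\end{proof}

Define the price of stability as the infimum of $D(X)/D^*$ over exact NE, with value $+\infty$ if there is none. On a flat torus with high antennas, it tends to $1$ if $\max_is_i<1/3$, by Theorem~\ref{th:tori}. Its lower limit exceeds $1$ if $\max_is_i>1/3$, by Theorem~\ref{th:main}(ii).

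\section{Low antennas and exclusive territories}\label{sec:territories}

The opposite of interlacing is segmentation of the market, in the terminology of~\cite{JKR}. In the \emph{territorial profile}, the stations of the honeycomb layout are listed by increasing abscissa, the first $n_1$ go to operator $1$, the next $n_2$ to operator $2$, and so on. This profile is efficient. Its stability depends on whether a station is worth more at home or among the stations of a rival.

For $\alpha>2$ and $y\notin\Lambda$, define the power missed at zero height by an intruding station and by a station of the honeycomb:
\[
C(y)=\int_{\R^2\setminus V_\Lambda(y)}|z-y|^{-\alpha}\dd z,\qquad
C_H=\int_{\R^2\setminus H}|z|^{-\alpha}\dd z .
\]

\begin{lemma}\label{lem:three}
If $\alpha\ge3$, then $C(y)\ge\frac\alpha2C_H$ for all $y\notin\Lambda$. If $2<\alpha<3$, then $C(o)<\frac\alpha2C_H$ at the center $o$ of a lattice triangle.
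\end{lemma}

The proof, in Appendix~\ref{app:three}, uses inversion about $y$, which turns $C(y)$ into a perimeter when $\alpha=3$.

\begin{theorem}\label{th:territory}
Let $\Omega$ be a convex region, let $\alpha>2$, and let antennas be low. For any positive shares, the territorial profile is an asymptotic equilibrium if and only if $\alpha\ge3$.
\end{theorem}

\begin{proof}
Put $I_\infty=\int_{\R^2}f(|z|)\dd z$. At zero height, a regular hexagon of area $a$ misses the power $C_H(a/h)^{1-\alpha/2}$. Hence, as $\eps\to0$,
\[
f(1)\to1,\qquad I_\infty-J\to C_H,\qquad
h\mathcal J'(h)\to\Bigl(\frac\alpha2-1\Bigr)C_H,\qquad
I_\infty-\mu\to\frac\alpha2C_H .
\]

Let $\alpha\ge3$, and apply Lemma~\ref{lem:regret} with $S=\emptyset$. Then $\nu=n_i+O(\sqrt K)$. Fix a small $\delta>0$. If $d(y,\Lambda)\ge\delta$, the integral of $f(|z-y|)$ outside $V_\Lambda(y)$ is at least $(1+4\eps^2/\delta^2)^{-\alpha/2}C(y)$. If $d(y,\Lambda)<\delta$, it is at least the integral over a half-plane at distance $\delta/2$ from $y$, which exceeds $\frac\alpha2C_H$ once $\delta$ and $\eps$ are small. Lemma~\ref{lem:three} thus gives $m\le\mu+o(1)$. A deviation yields at most
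\[
n_i\mu+\nu(J-\mu)+o(K)=n_iJ+o(K),
\]
and we conclude by~\eqref{eq:layout}.

Let $2<\alpha<3$. All but $O(\sqrt K)$ cells are translates of $H$, so $U_1\le n_1(I_\infty-C_H)+o(K)$. Fix a small $\delta>0$. Operator $1$ can place $(1-\delta)n_1-O(\sqrt K)$ stations at the centers of disjoint regular hexagons of area $h/(1-\delta)$, lying in its strip at distance at least $2$ from all rivals. It puts the remaining stations at centers of lattice triangles well inside the strip of operator $2$, pairwise at least $2$ apart. There is room for them if $\delta$ is small. Its utility is then at least
\[
n_1\bigl(I_\infty-(1-\delta)^{\alpha/2}C_H-\delta C(o)\bigr)-o(K).
\]
The gain is at least $n_1\bigl[\delta(\frac\alpha2C_H-C(o))-O(\delta^2)\bigr]-o(K)$. By Lemma~\ref{lem:three}, this is of order $K$ for small $\delta$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

For uniform users and high antennas, competition is asymptotically compatible with the optimal planar network exactly when no operator holds more than a third of the stations. For low antennas and $\alpha\ge3$, exclusive territories sustain that network asymptotically for all shares.

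Several questions remain. Theorem~\ref{th:main}(ii) does not exclude inefficient equilibria above one third, so the threshold for mere existence may be larger. In regions with a boundary our equilibria are only asymptotic. For low antennas and $2<\alpha<3$, Theorem~\ref{th:territory} rules out the territorial profile but not other patterns, such as alternating rows. Nonuniform user densities, and the convergence of best responses to an interlaced honeycomb, also deserve study.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:entry}}\label{app:entry}

Write $V=V_A(y)$. Every lattice triangle has a vertex in $A$, so every point of the plane is within distance $1$ of $A$, and $V\subset B(y,1)$. We prove
\begin{align}
|V|&\le h\bigl(1-\tfrac1{100}\min\{1,d(y,S)^2\}\bigr),\label{eq:area}\\
|V\cap B(y,r)|&\le|H\cap B(0,r)|\qquad(r>0).\label{eq:discs}
\end{align}
The lemma follows by writing $f=f(1)+(f-f(1))_+$ on $[0,1]$, applying~\eqref{eq:area} to the first term and~\eqref{eq:discs} to the level sets of the second.

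\paragraph{Tiles and lenses.} Merge the six lattice triangles around each point of $S$ into a hexagon. These hexagons and the remaining triangles are the \emph{tiles}. All their vertices belong to $A$. The \emph{lens} of a side $ab$ of a tile is the intersection of the two open unit discs whose boundaries pass through $a$ and $b$. It contains the open segment $ab$.

Let $P$ be a tile with center $o$ and circumradius $R$, and put $w=R^2-|y-o|^2$. For a side $e$, let $v_e$ be its outer unit normal and $\ell_e$ the signed distance from $y$ to its line, positive on the side of $P$. The point equidistant from $y$ and the endpoints of $e$ is
\[
z_e=o+\frac{w}{2\ell_e}v_e .
\]
The polygon $(z_e)_e$ has signed area $h\Phi_P$, where
\begin{equation}\label{eq:Phi}
\Phi_P=\frac{w^2}{8}\sum_{e,e'\text{ consecutive}}\frac1{\ell_e\ell_{e'}} .
\end{equation}
If $y$ is interior to $P$, this polygon is the cell of $y$ with respect to the vertices of $P$, so it contains $V$.

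For a triangle, let $\lambda_j=\ell_j/h$ be the barycentric coordinates of $y$. Then $w=\lambda_1\lambda_2+\lambda_2\lambda_3+\lambda_3\lambda_1$ and
\begin{equation}\label{eq:tri}
\Phi_P=\frac{w^2}{6\lambda_1\lambda_2\lambda_3}=\frac16\sum_j\frac w{\lambda_j}.
\end{equation}
For a hexagon, put $\rho=|y-o|^2$ and let $\theta$ be the angle between $y-o$ and a normal. The six distances are $h\pm u_j$, where $u_j=\sqrt\rho\cos(\theta+2\pi j/3)$. Here $\sum u_j=0$, $\sum u_j^2=\frac32\rho$ and $\prod u_j=\frac14\rho^{3/2}\cos3\theta$. The sum in~\eqref{eq:Phi} equals
\[
\sum_j\frac1{h-u_j}\sum_j\frac1{h+u_j}-\sum_j\frac1{h^2-u_j^2}=\frac{9(3-\rho)}{8\prod_e\ell_e}.
\]
Hence
\begin{equation}\label{eq:hex}
\Phi_P=\frac{9w^2(2+w)}{64\prod_e\ell_e}
=\frac{(1-\rho)^2(1-\rho/3)}{(1-\rho)^2-\frac4{27}\rho^3\cos^23\theta}.
\end{equation}

\paragraph{Case 1: $y$ is in a hexagon and in no lens.} Then $y$ is interior to the hexagon. Measure $\theta$ from the nearest normal $v$, so that $|\theta|\le\pi/6$. Being outside the corresponding lens means $|y-o-\sqrt3v|\ge1$, that is, $2\sqrt{3\rho}\cos\theta\le\rho+2$. Therefore
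\[
0\le\rho\cos3\theta\le4\rho\cos^2\theta-3\rho\le\tfrac13(1-\rho)(4-\rho)\le\tfrac43(1-\rho).
\]
By~\eqref{eq:hex}, $\Phi_P\le(1-\rho/3)/(1-\frac{64}{243}\rho)\le1-\rho/15$.

\paragraph{Case 2: $y$ is in a triangle and in no lens.} Being outside the lens of side $j$ means $|y-o-\frac2{\sqrt3}v_j|\ge1$, which is $w\le2\lambda_j$. Also $w\le\frac13\le\max_j\lambda_j$. By~\eqref{eq:tri}, $\Phi_P\le(2+2+1)/6$.

\medskip
In these two cases~\eqref{eq:area} holds. Moreover $V$ lies in a convex polygon with at most six sides and area at most $h$. So~\eqref{eq:discs} follows from~\eqref{eq:FT} with $N=1$, applied to the indicator of $[0,r]$.

\paragraph{Case 3: $y$ is in the lens of $ab$.} Take $a=(-\frac12,0)$, $b=(\frac12,0)$ and $y=(x,\sqrt3t)$, and put $p=\frac14-x^2$. By symmetry and continuity assume $t>0$. The lens condition is $p>3t+3t^2$, which implies $t<1/12$.

Let $P_+$ and $P_-$ be the tiles above and below $ab$, and let $A_0$ be the set of their vertices. Then $V\subset V_{A_0}(y)$. The Delaunay cells of $A_0$ are $P_+$, $P_-$ and, if both are hexagons, two obtuse triangles whose circumdiscs are the unit discs about $(\pm\frac32,0)$. The point $y$ is interior to $P_+$ and to both circumdiscs of $P_\pm$, and it lies in no other circumdisc. By the insertion rule for Delaunay tessellations~\cite{Watson}, the vertices of $V_{A_0}(y)$ are the points $z_e$ for the sides $e$ of $P_+\cup P_-$.

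The point $z_{ab}$ is the same for the two tiles. It is collinear with the two points $z_e$ of the other sides through $a$, since all three lie on the bisector of $y$ and $a$. The same holds at $b$. The shoelace formula now gives the signed decomposition familiar from natural-neighbor interpolation,
\[
|V_{A_0}(y)|=h(\Phi_{P_+}+\Phi_{P_-}).
\]

If $P_+$ is a triangle, then $w=p+t-3t^2$ and $\lambda_1\lambda_2\lambda_3=2t(p-t+t^2)$. If it is a hexagon, then $w=p+3t-3t^2$ and
\[
\prod_e\ell_e=\tfrac{27}{16}\,t(1-t)(p+t+t^2)\bigl(p+(1-t)(2-t)\bigr).
\]
Expand~\eqref{eq:tri} and~\eqref{eq:hex} in partial fractions with respect to $p$. If $P_+$ has $k$ sides, we get $12\Phi_{P_+}=p/t+Q_k(t)$, where
\begin{gather*}
Q_3(t)=3-7t+\frac{4t(1-2t)^2}{p-t+t^2},\\
Q_6(t)=11+\frac p{1-t}-g(t)-g(1-t),\qquad g(u)=\frac{4u(4u^2-1)}{p+u+u^2}.
\end{gather*}
For $P_-$, with $k'$ sides, replace $t$ by $-t$. The poles cancel, and
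\[
12|V|/h\le Q_k(t)+Q_{k'}(-t).
\]

Since $p\le\frac14$, for $u\ge\frac12$ we have
\[
g(u)\ge g_0(u):=16\Bigl(u-1+\frac1{2u+1}\Bigr).
\]
On this range $g_0$ is convex and increasing, with $g_0(1)=16/3$ and $g_0(11/12)>4.3$. The lens condition gives $0<-g(t)\le\min\{1,g(-t)\}$ and $p-t+t^2>2t$. Consequently
\begin{gather*}
Q_6(t)+Q_6(-t)\le22+\frac{2p}{1-t^2}-\frac{32}3<11.84,\\
Q_6(t)<8,\qquad Q_6(-t)<6,\qquad Q_3(t)<5,\qquad Q_3(-t)<3.6 .
\end{gather*}
In all four combinations $|V|/h<11.84/12<0.99$. This proves~\eqref{eq:area}.

Inequality~\eqref{eq:discs} is trivial for $r\le1/2$ and follows from~\eqref{eq:area} for $r\ge1/\sqrt3$. Let $r$ lie between these values. In the lens the angle $ayb$ exceeds $150^\circ$, so $|y-a|+|y-b|\le1/\sin75^\circ<1.04$. The two bisectors confine $V$ to the union of a sector with apex $y$ and angle at most $30^\circ$, and two strips of widths $|y-a|/2$ and $|y-b|/2$. Hence
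\[
|V\cap B(y,r)|\le\frac{\pi r^2}{12}+1.04\,r<0.69<\frac\pi4\le|H\cap B(0,r)| .
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:move}}\label{app:move}

Put the station at the origin and delete it. Each neighbor gains the sixth of $H$ that faces it. Let $\beta(y)$ be the area taken from rivals when the station is reinserted at $y$. Then $\beta(0)=rh/6$, and we need $\beta(y)>\beta(0)$.

If $1\le r\le3$, let $y$ tend to a rival neighbor $a$ along the segment $0a$. In the limit it takes half of $a+H$ and the sixth of $H$ facing $a$. So $\beta(y)\to4h/6>rh/6$.

Let $r\in\{4,5\}$. For small $y$ the new cell is the hexagon $(z_e)_e$ of Appendix~\ref{app:entry}. The part taken from a neighbor $a$ is the triangle $0z_ez_{e'}$, where $e,e'$ are the sides through $a$. With $a^\perp$ a unit vector orthogonal to $a$, its area is
\[
\frac h6\cdot\frac{(1-|y|^2)^2}{(1-a\cdot y)^2-\frac13(a^\perp\cdot y)^2}
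=\frac h6\Bigl(1+2a\cdot y+\frac83(a\cdot y)^2-\frac53|y|^2+O(|y|^3)\Bigr).
\]
Sum over the rival neighbors. The linear term is nonzero, and gives a gain, unless $r=4$ and the two other neighbors are opposite. In that case take $y$ orthogonal to their axis. Then $(a\cdot y)^2=\frac34|y|^2$ for each rival $a$, so $\beta(y)=\beta(0)\bigl(1+\frac13|y|^2+O(|y|^3)\bigr)$.\qed

\subsection{Proof of Lemma~\ref{lem:crystal}}\label{app:crystal}

The upper bound on $D^*$ is~\eqref{eq:layout}, applied to a fundamental parallelogram in the case of a torus. For the rest we follow the method of~\cite{GruberShort,BPT}. By the moment lemma~\cite{FT}, a convex $k$-gon of area $a$ has second moment at least $\kappa_ka^2$ about any point, where
\[
\kappa_k=\frac1{2k}\Bigl(\frac13\tan\frac\pi k+\cot\frac\pi k\Bigr).
\]
Equality holds only for a regular polygon and its center. For $k=3,4,5,6$, the values of $1/\kappa_k$ are $5.196\ldots$, $6$, $6.178\ldots$ and $6.2353\ldots$, and always $1/\kappa_k<2\pi$. Hence
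\[
b_k:=\frac1{\kappa_6}+\frac{k-6}{20}-\frac1{\kappa_k}\ge\frac1{500}\quad(k\ne6),\qquad b_6=0 .
\]

On a torus, consider the planar cells of the lifted stations. In a convex region, intersect the cells with an inscribed convex polygon $\Omega'$ having $o(K)$ sides and area $|\Omega|-o(K)$, and count a cell of zero area as a triangle. Euler's formula bounds the total number of sides by $6K+o(K)$. To a cell with $k$ sides, area $a$ and second moment $\omega$ about its station, assign
\begin{align*}
\Delta&=(\omega-\kappa_ka^2)+\frac{(\kappa_ka-\kappa_6h)^2}{\kappa_k}+(\kappa_6h)^2b_k\\
&=\omega-2\kappa_6ha+\kappa_6h^2+(\kappa_6h)^2\,\frac{k-6}{20}.
\end{align*}
The three terms on the first line are nonnegative. Since $G=\kappa_6h^2$, summing the second line gives
\[
0\le\sum\Delta\le D(X)-GK+o(K).
\]
This proves the lower bound on $D^*$. In an efficient sequence it also shows that $\Delta=o(1)$ for all but $o(K)$ cells.

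Such a cell is a hexagon with area $h+o(1)$ and second moment $G+o(1)$. Being convex, it stays within bounded distance of its station. By compactness and the equality case, it is within $o(1)$ of a rotated copy of $H$ centered at the station. Only $O(\sqrt K)$ of these cells touch $\partial\Omega'$. Call the other ones, and their stations, good.

The neighbors of a good station are its reflections in the six sides of its cell. A disc of bounded radius contains boundedly many good stations. So, for all but $o(K)$ stations $x$, every station within ten neighbor steps of $x$ is good. The cells of these stations cover $B(x,6)$, and successive reflections place the stations within $o(1)$ of a copy of $\Lambda$. Thus $x$ is $\eta$-regular for large $K$.\qed

\subsection{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

We first show that for a union $E$ of $\nu$ cells of $\Lambda$ and a finite nonempty set $Z$,
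\begin{equation}\label{eq:patch}
\int_Ef(d(z,Z))\dd z\le\mu\,\#Z+\nu(J-\mu).
\end{equation}
Embed $E$ and $Z$ in a large torus made of $N$ cells of $\Lambda$, and add the centers of the $N-\nu$ cells outside $E$. Coincident points may be counted separately in~\eqref{eq:FT}, by continuity. Concavity gives $\mathcal J(a)\le\mu+(J-\mu)a/h$. So~\eqref{eq:FT} yields
\[
\int_Ef(d(z,Z))\dd z+(N-\nu)J\le(\#Z+N-\nu)\mu+N(J-\mu),
\]
which is~\eqref{eq:patch}.

The rival stations form the set $\Lambda\setminus(S\cup F)$. After a deviation, let $Z$ be the set of stations of operator $i$ within distance $4$ of $F$. For any other station $y$ of this operator, the rival set agrees with $\Lambda\setminus S$ in $B(y,4)$. Since $V_{\Lambda\setminus S}(y)\subset B(y,1)$ and cells are convex, the cell of $y$ lies in $V_{\Lambda\setminus S}(y)$. So $y$ receives at most $m$.

A user at distance more than $5$ from $F$ has a rival station within distance $1$, because $S$ is independent. It is therefore not served by $Z$. By~\eqref{eq:patch}, the stations of $Z$ together receive at most $\mu\,\#Z+\nu(J-\mu)$. Adding the two bounds proves the lemma.\qed

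\subsection{Proof of Lemma~\ref{lem:perturb}}\label{app:perturb}

For $T$ near the identity, $V_{T\Lambda}(0)$ contains $B(0,1/4)$. The inequality is thus immediate for the gain $(f-f(1/4))_+$. It suffices to treat the remaining part of $f$, which after division by $f(1)$ is
\[
f_\tau(r)=\bigl(1+\tau(\max\{r,\tfrac14\}^2-1)\bigr)^{-\alpha/2},\qquad\tau=\frac1{1+\eps^2}.
\]
Let $\tau$ range over the compact interval $[0,1]$. The functions $f_\tau$ are non-increasing and uniformly bounded, with $f_\tau(1)=1$. For $y\notin A$ put
\[
\Psi(T,\tau,y)=\int_{V_{TA}(Ty)}f_\tau(|z-Ty|)\dd z .
\]

First let $y$ be near a point of $S$, say $0$. The cell is then a hexagon determined by the six neighbors of $0$, and it contains $B(Ty,1/3)$. Thus $\Psi$ is smooth in all its variables, even in $y$, and independent of the rest of $S$. By Lemma~\ref{lem:entry}, its Hessian in $y$ at $(\mathrm{Id},\tau,0)$ is at most $-\frac h{50}\mathrm{Id}$. By compactness there is $\eta\in(0,1)$ such that $\Psi$ is concave on $|y|\le\eta$, for all $\tau$ and all $T$ near the identity. Its maximum there is at $y=0$, which is the required inequality.

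Now let $d(y,S)\ge\eta$. At $T=\mathrm{Id}$, Lemma~\ref{lem:entry} gives the inequality with a gap $h\eta^2/100$. The set $V_{TA}(Ty)-Ty$ lies in $B(0,2)$ and is cut out by boundedly many half-planes. These have unit normals $T(a-y)/|T(a-y)|$ and offsets $|T(a-y)|/2$, which converge uniformly in $y$ and $S$ as $T\to\mathrm{Id}$. Both sides of the inequality therefore converge uniformly, and it persists for $T$ near the identity.\qed

\subsection{Proof of Lemma~\ref{lem:three}}\label{app:three}

Put $q=\alpha-2>0$. Let $\psi_y(\theta)$ be the reciprocal of the distance from $y$ to $\partial V_\Lambda(y)$ in direction $\theta$, and define $\psi_H$ likewise for $H$ and $0$. Writing $\langle\cdot\rangle$ for the mean over $\theta$,
\[
C(y)=\frac{2\pi}q\langle\psi_y^q\rangle,\qquad C_H=\frac{2\pi}q\langle\psi_H^q\rangle,\qquad
\sqrt3\le\psi_H\le2,\qquad\langle\psi_H\rangle=\frac6\pi .
\]
The function $\psi_y/2$ is the support function of the convex hull of the inverted points $a^*=(a-y)/|a-y|^2$, $a\in\Lambda$. By Cauchy's formula, $\langle\psi_y\rangle=\Pi(y)/\pi$, where $\Pi(y)$ is the perimeter of this hull. At $y=o$ the hull is an equilateral triangle of side $3$, so $\Pi(o)=9$.

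\paragraph{The perimeter is always at least $9$.} Put $a=(-\frac12,0)$, $b=(\frac12,0)$, $c_\pm=(0,\pm h)$ and $o=(0,h/3)$. By symmetry and continuity, assume that $y=(x,t)$ is interior to the triangle $abo$ and that $x\ge0$. Let $d_a,d_b,d_\pm$ be its distances to $a,b,c_\pm$.

The point $y$ lies inside the circumcircles of both triangles $abc_\pm$. Its cell with respect to these four points therefore has four sides, so $a^*,c_-^*,b^*,c_+^*$ form a convex quadrilateral. Inversion divides the distance between two points by the product of their distances to $y$. Hence
\begin{equation}\label{eq:per}
\Pi(y)\ge\Bigl(\frac1{d_a}+\frac1{d_b}\Bigr)\Bigl(\frac1{d_+}+\frac1{d_-}\Bigr).
\end{equation}

Suppose $x\le\frac14$. Since $t\le(\frac12-x)/\sqrt3$, we have $u:=|y|^2+\frac14\le\frac13$. From $d_a^2=u+x$ and $d_b^2=u-x$,
\[
\Bigl(\frac1{d_a}+\frac1{d_b}\Bigr)^2=\frac{2u}{u^2-x^2}+\frac2{\sqrt{u^2-x^2}}\ge\frac4u\Bigl(1+\frac{3x^2}{4u^2}\Bigr).
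\]
Also $d_++d_-\ge\sqrt3$ and $d_+^2d_-^2=(1-u)^2+3x^2$. Using $2u\le1-u$ and $u(1-u)^2\le4/27$,
\[
\Pi(y)^2\ge\frac{12}{u(1-u)^2}\cdot\frac{1+3x^2/(2u)^2}{1+3x^2/(1-u)^2}\ge81 .
\]

Suppose $x\ge\frac14$. The angles $yab$ and $yba$ are at most $30^\circ$, so $d_a\le(\frac12+x)/h$ and $d_b\le(\frac12-x)/h$. The first factor in~\eqref{eq:per} is thus at least $h/(\frac14-x^2)\ge8/\sqrt3$. The second is at least $2(|y|^2+\frac34)^{-1/2}\ge2$, by convexity of $s\mapsto s^{-1/2}$. So $\Pi(y)\ge16/\sqrt3>9$.

\paragraph{Other exponents.} Let $\Theta(q)=\log\bigl[(1+q/2)\langle\psi_H^q\rangle\bigr]$. Then $\Theta(0)=0$ and $\Theta(1)=\log(9/\pi)$. The second derivative of $\log\langle\psi_H^q\rangle$ is the variance of $\log\psi_H$ under a probability measure, so it is at most $\frac14\log^2(2/\sqrt3)<0.0052<13^{-2}$. The second derivative of $\log(1+q/2)$ is $-(2+q)^{-2}$. Hence $\Theta$ is strictly concave on $[0,11]$. For $q\ge11$ we have $e^{\Theta(q)/q}\le2(13/2)^{1/11}<9/\pi$. It follows that $\Theta(q)>q\Theta(1)$ for $0<q<1$, and $\Theta(q)\le q\Theta(1)$ for $q\ge1$.

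For $q\ge1$, Jensen's inequality gives
\[
\log\langle\psi_y^q\rangle\ge q\log\langle\psi_y\rangle\ge q\Theta(1)\ge\Theta(q).
\]
For $0<q<1$ it gives
\[
\log\langle\psi_o^q\rangle\le q\log\langle\psi_o\rangle=q\Theta(1)<\Theta(q).
\]
Since $1+q/2=\alpha/2$, these are the two assertions.\qed

\end{document}
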